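\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remrk}{Remark}
\newtheorem{definitn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{On the Critical Attack Weight of Linear Quadratic Zero-sum Games over Fading Channels with Finitely Many Ranges: Integer Exponents and Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear quadratic zero-sum game in which attackers and randomly activated controllers reach an $S$-dimensional plant over fading channels. When the activation probability exceeds the mean-square stabilizability threshold by a small margin $\vs$, the modified game algebraic Riccati equation is solvable only if the attack weight is large. Cai and Cao showed that the critical weight has order $\vs^{-2}$ for a class of symmetric plants with channels of full or zero rank. We ask which other growth laws can occur. We assume that the threshold lies in $(0,1)$ and that the plant is stabilizable through the attackers' mean channel. For every fading law, we show that the critical weight is at least of order $\vs^{-2}$. Our main result concerns controller channels whose range takes finitely many values and whose pseudoinverse has a finite second moment. For these channels the critical weight has exact order $\vs^{-\beta}$ for an \emph{integer} $\beta$, and the optimal cost without attackers has exact order $\vs^{1-\beta}$. The exponents that occur are precisely $2,\dots,2S$, and for symmetric plants precisely $2,\dots,S+1$. If either channel condition is dropped, every real exponent above $2$ occurs.
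\end{abstract}

\section{Introduction}

A controller that reaches its actuators over a shared wireless medium faces both an unreliable link and signals injected by attackers. A linear quadratic (LQ) zero-sum game models the two together by charging the attackers a price per unit of energy. The smallest price at which the game Riccati equation is solvable, which we call the \emph{critical attack weight}, measures how fragile the loop is. It plays the role of the squared optimal attenuation level in $H_\infty$ control \cite{BB}.

Randomness in the input channel creates a threshold for mean-square stabilization \cite{AKG,Elia}. For packet losses the threshold is a critical arrival probability, at which the solution of a modified Riccati equation diverges \cite{Sin,Sch}. Moon and Ba\c{s}ar \cite{MB} gave existence conditions for minimax control that involve both the loss rate and the attenuation level. Cai and Cao \cite{CC} treated multiple-input multiple-output (MIMO) fading channels whose realization is known to the players. They derived a modified game algebraic Riccati equation (MGARE), and in one example they determined the order of the critical weight. In that example the plant matrix is symmetric and invertible, the controllers' channel is zero or has full row rank with a bounded pseudoinverse, and the attackers' mean channel has full row rank. The critical weight then grows as the inverse square of the margin $\vs$ above the threshold \cite[Corollaries 2 and 3]{CC}. For two other examples they plot a sufficient weight on a log-log scale and observe nearly straight lines.

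This paper asks what the slope of such a plot can be for the true critical weight. Our contributions are as follows. All of them assume that the threshold lies in $(0,1)$ and that the attackers' mean channel can stabilize the plant.

\begin{itemize}
\item \textbf{Bounds for Arbitrary Fading:} The critical weight is at least of order $\vs^{-2}$. It is at most a constant times $\vs^{-1}$ times the attack-free cost at half the margin (Theorem \ref{thm:general}).
\item \textbf{Integer Critical Exponent:} Suppose that the range of the controllers' channel takes finitely many values and that its pseudoinverse has a finite second moment. Then the critical weight has order $\vs^{-\beta}$ and the attack-free cost has order $\vs^{1-\beta}$, for an integer $\beta$ (Theorem \ref{thm:main}).
\item \textbf{Complete List of Exponents:} Under these channel conditions, the exponents in dimension $S$ are exactly $2,\dots,2S$. For symmetric plants they are exactly $2,\dots,S+1$ (Theorem \ref{thm:list}). Neither condition can be dropped (Example \ref{ex:deep}).
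\end{itemize}

We use the following notation.
\begin{itemize}
\item[--] $\preceq$ is the positive semidefinite order, $\|\cdot\|$ the spectral norm, $\rho(\cdot)$ the spectral radius and $B^\dagger$ the pseudoinverse.
\item[--] For vectors, $|x|_P^2=x^TPx$. For matrices, $\|Y\|_P^2=\Tr(Y^TPY)$. Both inner products are written $\langle\cdot,\cdot\rangle_P$.
\item[--] $c$ and $C$ are positive constants that depend only on the system and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$ for all small values of the parameter, in the order $\preceq$ for matrices.
\end{itemize}

\section{System Model}

\subsection{Plant and Channel Model}

Following \cite{CC}, the state $x(k)\in\mathbb{R}^S$ evolves as
\begin{equation}
x(k+1)=Ax(k)+B^c(k)u^c(k)+B^a(k)u^a(k)+w(k),
\end{equation}
where $B^c(k)=[\theta_1(k)G_1(k),\dots,\theta_n(k)G_n(k)]$. The activation variables $\theta_j(k)$ are independent Bernoulli variables with mean $\delta$. The case $n=1$ describes controllers that transmit together. The fading gains $(G_1,\dots,G_n)$ have an arbitrary joint law. The attackers' channel $B^a$ has finite second moments and mean $D$. The noise has zero mean and covariance $W\succ0$. These four sources of randomness are mutually independent and i.i.d.\ over time. We omit $k$ and write $\E_\delta$ to display the activation probability.

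\subsection{Zero-sum Game and Critical Attack Weight}

Both sides observe $x(k)$ and $B^c(k)$, but not $B^a(k)$. The controllers minimize, and the attackers maximize, the long-run expected average of $|x(k+1)|_Q^2+|u^c(k)|_R^2-\gamma|u^a(k)|^2$. Here $Q\succ0$ and $R=\diag(R_1,\dots,R_n)\succ0$. Define
\begin{align*}
N_\delta(P)&=\E_\delta\big[PB^c(R+B^{cT}PB^c)^{-1}B^{cT}P\big],\\
F_\delta(P)&=Q+A^T\big(P-N_\delta(P)\big)A,\\
T_\gamma(P)&=P+PD\big(\gamma I-\E[B^{aT}PB^a]\big)^{-1}D^TP,
\end{align*}
the last one for $\gamma I\succ\E[B^{aT}PB^a]$. The maps $F_\delta$ and $T_\gamma$ are monotone, because
\begin{align*}
|x|^2_{F_\delta(P)}&=|x|_Q^2+\E_\delta\min_u\big(|Ax+B^cu|_P^2+|u|_R^2\big),\\
|y|^2_{T_\gamma(P)}&=\max_v\big(\E|y+B^av|_P^2-\gamma|v|^2\big).
\end{align*}
Eliminating the attack first, the constrained MGARE of \cite{CC} becomes
\begin{equation}\label{eq:mgare}
P=F_\delta(T_\gamma(P)),\qquad P\succ0,\qquad \gamma I\succ\E[B^{aT}PB^a].
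\end{equation}
Its solvability is the criterion given in \cite[Theorem 1]{CC} for the existence of the game value, which is then $\Tr(P^*W)$ for the minimal solution $P^*$. Our proofs concern only \eqref{eq:mgare} and use no result of \cite{CC}.

\begin{definitn}\textit{(Critical Attack Weight and Threshold)}
The critical attack weight $\gamma^*(\delta)$ is the infimum of the $\gamma$ for which \eqref{eq:mgare} is solvable. Let $P_\delta\succ0$ be the solution of $P=F_\delta(P)$, so that $\Tr(P_\delta W)$ is the attack-free cost. The threshold $\delta^*$ is the infimum of the $\delta$ for which $P_\delta$ exists, and the margin is $\vs=\delta-\delta^*$.
\end{definitn}

Increasing the attack weight preserves solvability. Hence $\gamma^*$ is also the infimum of $\|R^a\|$ over the feasible matrix weights $R^a$ of \cite{CC}.

\begin{assumption}\label{as:1}\textit{(Nontrivial Threshold and Effective Attackers)}
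$0<\delta^*<1$, and the pair $(A,D)$ is stabilizable.
\end{assumption}

\begin{assumption}\label{as:2}\textit{(Finitely Many Ranges and No Deep Fades)}
For $0<\delta<1$, the range of $B^c$ almost surely belongs to a finite set of subspaces, and $\E_\delta\|(B^c)^\dagger\|^2<\infty$.
\end{assumption}

Assumption \ref{as:2} allows continuously distributed gains. It holds for every channel with finitely many states and for \cite[Example 1]{CC}. With a common activation probability, it also holds for \cite[Examples 2 and 3]{CC} whenever the expectations in \cite[Corollaries 4 and 5]{CC} are finite.

\section{Growth of the Critical Attack Weight}

\subsection{Range Map and Critical Forms}\label{sec:prelim}

Let $\cR$ be the range of $B^c$. For $Z\succeq0$, define the \emph{range map} by
\[
|x|^2_{\Gamma_\delta(Z)}=\E_\delta\min_{b\in\cR}|Ax+b|_Z^2 .
\]
It is monotone and positively homogeneous, and $F_\delta\succeq Q+\Gamma_\delta$. We abbreviate $\Gamma=\Gamma_{\delta^*}$. Four elementary facts will be used repeatedly.

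\textit{Closed loops.} A random matrix $M'$ is \emph{admissible} if $M'-A$ maps into $\cR$. For $Z\succ0$ the minimizing closed loop is $M=(I-\Pi)A$, where $\Pi$ is the $Z$-orthogonal projector onto $\cR$. For every admissible $M'$,
\begin{equation}\label{eq:pyth}
|M'x|_Z^2=|Mx|_Z^2+|(M'-M)x|_Z^2 .
\end{equation}
Put $\bar M=\E_\delta M$ and $\cL(H)=\E_\delta[M^THM]$. Then
\begin{equation}\label{eq:deriv}
\Gamma_\delta(Z)=A^TZ\bar M,\qquad \Gamma_\delta(Z+H)=\Gamma_\delta(Z)+\cL(H)+O(\|H\|^2).
\end{equation}
The expansion holds for each subspace $\cR$, and uniformly since the set of subspaces is compact.

\textit{Comparison.} Let $\mathcal F$ be $F_\delta$ or $I+t\Gamma_\delta$, with $0<t\le1$. A matrix $P'\succ0$ is a \emph{supersolution} if $\mathcal F(P')\preceq P'$ and a \emph{subsolution} if $\mathcal F(P')\succeq P'$. If a supersolution exists, monotone iteration from $Q$ or $I$ produces a solution $P$ below every supersolution. The same is true of \eqref{eq:mgare}. Let $M$ be the minimizing closed loop at $P$, and take $t=1$ in the case of $F_\delta$. Then $t\cL(P)\prec P$, so $\rho(t\cL)<1$. A subsolution $P'$ satisfies $P'-P\preceq t\cL(P'-P)$, and hence $P'\preceq P$. In particular the solution of $P=\mathcal F(P)$ is unique.

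\textit{Dependence on $\delta$.} On compact subintervals of $(0,1)$, every function $g\ge0$ of $B^c$ satisfies
\begin{equation}\label{eq:p1}
\E_{\delta+\eta}\,g\ge(1-C\eta)\,\E_\delta\, g\qquad(\eta\ge0),
\end{equation}
since this holds for the probability of each activation pattern. Suppose also that $g$ is bounded, increases with the set of active controllers, and vanishes when none is active. Then
\begin{equation}\label{eq:p2}
\partial_\delta\E_\delta\, g\ge c\,\E_\delta\, g .
\end{equation}
Indeed, the derivative is the sum over $j$ of the expected gain from activating controller $j$. In the $j$-th term, keep only the event that the other active controllers are $1,\dots,j-1$. The gains telescope to the mean of $g$ when all are active.

\textit{Subsystems and quotients.} Let $V$ be $A$-invariant and let $\pi$ be the quotient map onto $U=\mathbb{R}^S/V$. The subsystem has data $(A|_V,\cR\cap V)$, and the quotient has data $(A_U,\pi\cR)$, where $\pi A=A_U\pi$. We denote their range maps by $\Gamma^V$ and $\Gamma^U$. We have $\Gamma(\pi^TZ\pi)=\pi^T\Gamma^U(Z)\pi$.

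\begin{definitn}\textit{(Critical Form)}
A nonzero $Z\succeq0$ is \emph{critical} if $Z\preceq\Gamma(Z)$ and $\ker Z$ is $A$-invariant.
\end{definitn}

If $P_\delta$ exists, then $2P_\delta$ is a strict supersolution, so a solution exists for slightly smaller $\delta$ as well. Under Assumption \ref{as:1} there is therefore no solution at $\delta^*$, and the monotone family $P_\delta$ is unbounded as $\delta\downarrow\delta^*$. Every limit point $Z$ of $P_\delta/\|P_\delta\|$ is critical. To see this, divide $P_\delta\preceq F_{\delta^*}(P_\delta)$ by $\|P_\delta\|$. A minimum of continuous functions is upper semicontinuous, so the reverse Fatou lemma gives $Z\preceq\Gamma(Z)$. The inequality $P_\delta\succeq(1-\delta)^nA^TP_\delta A$ shows that $\ker Z$ is invariant.

\subsection{Bounds for Arbitrary Fading}

The next two lemmas compare the game with the attack-free problem.

\begin{lemma}\label{lem:upper}\textit{(Sufficient Weight)}
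Let Assumption \ref{as:1} hold and let $\delta^*<\delta'<\delta$, with $\vs$ small. If $\gamma\ge C\|P_{\delta'}\|/(\delta-\delta')$, then \eqref{eq:mgare} is solvable and $P_\delta\preceq P^*\preceq2P_{\delta'}$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:upper}.\end{IEEEproof}

\begin{lemma}\label{lem:lower}\textit{(Necessary Weight)}
Let Assumption \ref{as:1} hold and let $Z$ be critical. There is $c_Z>0$ such that, for small $\vs$ and all $s>0$, the inequality $P_\delta\succeq sZ$ implies $\gamma^*(\delta)\ge c_Zs/\vs$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

\begin{thm}\label{thm:general}\textit{(General Bounds)}
Under Assumption \ref{as:1}, for every fading law and all small $\vs>0$,
\[
c\,\vs^{-2}\le\gamma^*(\delta)\le C\,\vs^{-1}\|P_{\delta^*+\vs/2}\| .
\]
\end{thm}
\begin{IEEEproof}
The upper bound follows from Lemma \ref{lem:upper}. Fix a critical $Z$ and let $s$ be maximal with $P_\delta\succeq sZ$. By \eqref{eq:p1},
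\[
P_\delta\succeq Q+(1-C\vs)\Gamma(sZ)\succeq\big(c+(1-C\vs)s\big)Z .
\]
Hence $s\ge c/(C\vs)$, and Lemma \ref{lem:lower} gives the lower bound.
\end{IEEEproof}

\subsection{Integer Critical Exponent}

Under Assumption \ref{as:2}, let $\cR_\omega$ be the possible ranges and $\mu_\omega>0$ their probabilities, with $\cR_0=\{0\}$. We first replace the margin by a discount. Fix $\delta_0\in(0,1)$ and let $\hat P(\eps)$ be the solution, if there is one, of
\begin{equation}\label{eq:disc}
P=I+(1-\eps)\,\Gamma_{\delta_0}(P).
\end{equation}

\begin{lemma}\label{lem:disc}\textit{(Margin and Discount)}
Let Assumption \ref{as:2} hold. Let the columns of $\mathcal B$ consist of bases of all the $\cR_\omega$, and suppose that $(A,\mathcal B)$ is stabilizable. For small $\eps>0$:
\begin{itemize}
\item[(i)] if $P_{\delta_0+\eps}$ exists, so does $\hat P(C\eps)$, and $\hat P(C\eps)\preceq CP_{\delta_0+\eps}$;
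\item[(ii)] if $\hat P(\eps)$ exists, so does $P_{\delta_0+C\eps}$, and $\|P_{\delta_0+C\eps}\|\le C\|\hat P(\eps)\|$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:disc}.\end{IEEEproof}

Equation \eqref{eq:disc} involves only a matrix $A$ and finitely many subspaces with positive probabilities, one of them being $\{0\}$. We call such data a \emph{range system}, and we write $\Gamma$ for its range map. Subsystems and quotients are again range systems.

\begin{lemma}\label{lem:normal}\textit{(Diagonal Form)}
Consider a range system for which $\hat P(\eps)$ exists for all small $\eps>0$. There are a basis, independent of $\eps$, and rational numbers $\alpha_i\ge0$ such that $\hat P(\eps)\asymp\diag(\eps^{-\alpha_1},\dots,\eps^{-\alpha_S})$ in that basis.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:normal}.\end{IEEEproof}

The central step is to exclude fractional orders.

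\begin{thm}\label{thm:integer}\textit{(Integer Orders)}
In Lemma \ref{lem:normal}, every $\alpha_i$ is an integer and $\alpha_i\le2S-1$. If $A$ is diagonalizable over $\mathbb{C}$, then $\alpha_i\le S$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:integer}.\end{IEEEproof}

The proof rests on a reciprocity. A smallest critical quotient of the plant uses every input direction available to it. Optimality keeps the side effects of these inputs on the remaining subsystem small, and so the same inputs are of little use for controlling that subsystem. The feedback on the quotient can then be frozen at its limit without changing the order of the cost. What remains is a linear least-squares problem, whose value is a rational function of $\eps$.

\begin{thm}\label{thm:main}\textit{(Critical Exponent)}
Under Assumptions \ref{as:1} and \ref{as:2}, there is an integer $\beta$ with $2\le\beta\le2S$ such that, as $\vs\downarrow0$,
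\begin{equation}\label{eq:main}
\gamma^*(\delta)\asymp\vs^{-\beta},\qquad \Tr(P_\delta W)\asymp\vs^{1-\beta}.
\end{equation}
If $A$ is diagonalizable over $\mathbb{C}$, then $\beta\le S+1$. Moreover, $\Tr(P^*W)\asymp\vs^{1-\beta}$ uniformly over $\gamma\ge C\vs^{-\beta}$.
\end{thm}
\begin{IEEEproof}
Take $\delta_0=\delta^*$. The pair $(A,\mathcal B)$ is stabilizable by the first paragraph of Appendix \ref{app:upper}. By Lemma \ref{lem:disc}(i), $\hat P(\eps)$ exists for all small $\eps$. Let $\alpha=\max_i\alpha_i$. The two parts of Lemma \ref{lem:disc} give $\|P_\delta\|\asymp\vs^{-\alpha}$. Since $P_\delta$ is unbounded, Theorem \ref{thm:integer} shows that $\alpha$ is a positive integer.

A limit point $Z$ of $\eps^\alpha\hat P(\eps)$ is critical, by the argument at the end of Section \ref{sec:prelim}. It vanishes on the basis vectors with $\alpha_i<\alpha$, so Lemma \ref{lem:normal} gives $\hat P(\eps)\succeq c\eps^{-\alpha}Z$. Lemma \ref{lem:disc}(i) then gives $P_\delta\succeq c\vs^{-\alpha}Z$, and Lemma \ref{lem:lower} gives $\gamma^*\ge c\vs^{-\alpha-1}$. Lemma \ref{lem:upper} with $\delta'=\delta^*+\vs/2$ gives the matching upper bound and the last assertion. Set $\beta=\alpha+1$. Its upper bounds follow from Theorem \ref{thm:integer}.
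\end{IEEEproof}

\begin{remrk}\textit{(Role of the Mean Attack Channel)}
Some condition on $D$ is needed. If $D=0$, then $\gamma^*=\|\E[B^{aT}P_\delta B^a]\|\le C\|P_\delta\|$, and the extra factor $\vs^{-1}$ is absent.
\end{remrk}

\subsection{Comparison with Existing Literature}

To our knowledge, the closest earlier result is the exponent $2$ in \cite[Corollaries 2 and 3]{CC}. Theorem \ref{thm:main} removes the symmetry and invertibility of $A$, allows channels of intermediate rank, and weakens $\operatorname{rank}D=S$ to stabilizability.

Integer growth exponents are classical for powers of nonnegative matrices \cite{Roth}, and for dynamic programming over finite product sets of such matrices \cite{Slad,Zijm}. Our induction over irreducible quotients is an analogue of the class decomposition used there. In our problem the feedback gains form a continuum and the optimal gain varies with $\eps$, so algebraicity alone gives only rational exponents. Finiteness of the data does not force integrality in related problems: Protasov and Jungers \cite{PJ} found pairs of $3\times3$ matrices whose worst-case products grow with exponent $1/3$.

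Several tools are borrowed. The quotient form in Appendix \ref{app:integer} is the shorted operator of \cite{AT}, and our use of irreducible positive maps follows \cite{EH}. Lemma \ref{lem:normal} has the same shape as Schmid's norm estimates \cite{Schmid}, although our proof uses only monotonicity and Puiseux expansions.

\section{Application Examples and Tightness Analysis}

In all examples $n=1$, and $Q$, $R$ and $B^a$ are identity matrices. In Examples \ref{ex:jordan}--\ref{ex:chain}, the pair $(A,\mathcal B)$ is controllable, and we exhibit a $\delta_0$ at which $\hat P(\eps)$ exists for all small $\eps$ and is unbounded. Lemma \ref{lem:disc} then shows that $\delta^*=\delta_0$, and $\beta-1$ is the order of $\|\hat P(\eps)\|$. We write $t=1-\eps$.

\begin{example}\label{ex:jordan}\textit{(Full-rank Channel)}
Let $\rho(A)>1$, let $G_1$ have rank $S$ with $\E\|G_1^\dagger\|^2<\infty$, and let $\delta_0=1-\rho(A)^{-2}$. Then
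\[
\hat P(\eps)=\sum_{k\ge0}t^k\rho(A)^{-2k}(A^k)^TA^k .
\]
Let $m$ be the size of the largest Jordan block at an eigenvalue of maximal modulus. Since $\|A^k\|$ has order $k^{m-1}\rho(A)^k$, we get $\|\hat P\|\asymp\eps^{1-2m}$ and $\beta=2m$. The case $m=1$ contains the example of \cite{CC}.
\end{example}

\begin{example}\label{ex:int}\textit{(Integrators Sharing an Antenna with an Unstable Mode)}
Let $J$ be the upper triangular $m\times m$ Jordan block with eigenvalue $1$. Let $A=\diag(J,2)$, $G_1=(e_m^T,1)^T$ and $\delta_0=3/4$. Then $\beta=2m+1$.

To prove this, consider the feedback that cancels the last coordinate whenever possible. Its closed loop $M$ is triangular with diagonal $(1,\dots,1,K)$, where $K=2$ with probability $1/4$ and $K=0$ otherwise. Thus $\rho(\E[M\otimes M])=1$, and $\hat P(\eps)$ exists.

The square of the last coordinate is a critical form of rank one. So formula \eqref{eq:ls} of Appendix \ref{app:integer} applies with $V=\mathbb{R}^m$ and $\Theta\asymp\sum_kt^k(J^k)^TJ^k$. By Lemma \ref{lem:normal}, $c\eps^{1-2m}y_m^2\le|y|_\Theta^2\le C\eps^{1-2m}|y|^2$. For $\Psi=(y^T,1)^T$ the residuals are $\xi_0=(J-2I)y$ and $\xi_1=Jy-2e_m$. Their last coordinates are $-y_m$ and $y_m-2$, so $\phi\ge c\eps^{-2m}$. The choice $y=0$ has $\E[\xi K]=0$ and gives $\phi\le C\eps^{-2m}$. Hence $\|\hat P\|\asymp\eps^{-2m}$.

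In particular, the symmetric plant $\diag(1,2)$ with one antenna has $\beta=3$.
\end{example}

\begin{example}\label{ex:chain}\textit{(Interference Chain)}
Let $\kappa=1/(2m-1)$, $A=\sqrt{1+\kappa}\,I_m$ and $\delta_0=1/2$. Let $G_1=e_i\pm e_{i-1}$, where $i$ is uniform on $\{1,\dots,m\}$, the sign is fair and independent, and $e_0=0$. Then $\beta=m+1$, although $A$ is a multiple of the identity.

Indeed, for $P=\diag(p_i)$, averaging over the sign gives
\[
\Gamma(P)=\diag\big(p_i(1+\kappa q_{i-1}-\kappa q_i)\big),
\]
where $q_0=q_m=0$ and $q_i=p_i/(p_i+p_{i+1})$ otherwise. The choice $p_i=(2/\eps)^i$ is a supersolution, so $\hat P$ exists, is diagonal, and has norm at most $(2/\eps)^m$. Its entries satisfy $\eps=1/p_i+t\kappa(q_{i-1}-q_i)$. Summing over all $i$ gives $p_1\ge1/(m\eps)$. Summing over $i>j$ gives $t\kappa q_j\le m\eps$, and so $p_{j+1}\ge cp_j/\eps$. Hence $\|\hat P\|\asymp\eps^{-m}$.
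\end{example}

\begin{thm}\label{thm:list}\textit{(List of Exponents)}
Among $S$-dimensional systems satisfying Assumptions \ref{as:1} and \ref{as:2}, the values of $\beta$ are exactly $2,\dots,2S$. Each is attained by a fixed input matrix with packet losses. Among those with symmetric $A$, the values are exactly $2,\dots,S+1$.
\end{thm}
\begin{IEEEproof}
Theorem \ref{thm:main} excludes all other values. Appending a zero block to $A$ and zero rows to $G_1$ does not change $\beta$. Example \ref{ex:jordan} with $G_1=I$ gives the even values, and Example \ref{ex:int} with $m\le S-1$ gives the odd ones. Example \ref{ex:chain} with $m\le S$ gives the symmetric list.
\end{IEEEproof}

The last example shows that both parts of Assumption \ref{as:2} are needed.

\begin{example}\label{ex:deep}\textit{(Deep Fades)}
Let $S=1$, $A=2$ and $G_1=h$, where $\Pr(h^2\le s)\asymp s^\tau$ as $s\downarrow0$ and $0<\tau<1$. The attack-free equation is
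\[
4(\delta-\tfrac34)\,p=1+4\delta\,\E\big[p/(1+h^2p)\big],
\]
and the expectation has order $p^{1-\tau}$ for large $p$. So $\delta^*=3/4$ and $P_\delta\asymp\vs^{-1/\tau}$. Lemmas \ref{lem:upper} and \ref{lem:lower}, with $Z=1$, give $\gamma^*\asymp\vs^{-1-1/\tau}$. Every real exponent above $2$ thus occurs with only two ranges.

Now take $A=\diag(2,0)$ and $G_1=(h,1)^T$. Then $\|G_1^\dagger\|\le1$, but there are infinitely many ranges. Here $P_\delta=\diag(p,1)$, where $p$ solves the same equation with $h^2/2$ in place of $h^2$. The same exponents follow with $Z=\diag(1,0)$.
\end{example}

\section{Conclusion}

Under Assumptions \ref{as:1} and \ref{as:2}, the critical attack weight is, up to constants, the attack-free cost divided by the stabilizability margin. Its exponent is an integer between $2$ and $2S$, and every such integer occurs. Jordan blocks, integrators that share an antenna with an unstable mode, and interference between modes can each raise the exponent above $2$. For channels with a continuum of ranges, such as Gaussian fading with fewer antennas than states, we have proved only the bounds of Theorem \ref{thm:general}.

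\appendix

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Suppose that a left eigenvector of $A$ annihilates $B^c$ almost surely. It is then a left eigenvector of every admissible closed loop. Since $P_\delta$ provides a mean-square stable one, the eigenvalue has modulus less than $1$. By the Hautus test, $(A,\Omega)$ is stabilizable, where $\Omega=\E_{\delta^*}[B^c(R+B^{cT}B^c)^{-1}B^{cT}]$. Fix a Schur stable $A_s=A+\Omega L$. Fix also $X\succ0$ and $q\in(0,1)$ with $|A_s^Ty|_X\le q|y|_X$ for all $y$.

Put $P=P_{\delta'}$, $p=\|P\|\ge\|Q\|$, $\eta=\delta-\delta'$, $N=N_\delta(P)$, $N'=N_{\delta'}(P)$ and $\Delta=A^TNA$. Let
\[
M=A-B^c(R+B^{cT}PB^c)^{-1}B^{cT}PA,\qquad \bar M=\E_\delta M,
\]
so that $P\bar M=(P-N)A$. By \eqref{eq:p2}, $N'\preceq e^{-c\eta}N$, and therefore
\begin{equation}\label{eq:slack}
F_\delta(P)\preceq P-c\eta\Delta .
\end{equation}
The equation $P=Q+A^T(P-N')A$ can be written as $Px=A_s^TP\bar Mx+e$, where
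\[
e=Qx-A^TN'Ax-L^T\Omega PAx+A_s^TNAx .
\]
We have $0\preceq N'\preceq N\preceq pI$ and $N\succeq N_{\delta^*}(P)\succeq cP\Omega P/p$. Hence $|e|^2\le C(|x|^2+p|x|_\Delta^2)$. By convexity, $|Px|_X^2\le q|P\bar Mx|_X^2+|e|_X^2/(1-q)$. With $H=PXP$, Jensen's inequality now gives
\begin{equation}\label{eq:H}
\E_\delta[M^THM]\succeq\bar M^TH\bar M\succeq H+cP^2-C(I+p\Delta).
\end{equation}

Let $Y=2P-\eps H$ with $\eps=c_1\eta/p$, where $c_1$ is a small constant. Then $P\preceq Y\preceq2P$ and $Y^2\preceq9P^2$. Use the feedback that defines $M$ in the minimization defining $F_\delta(Y)$, and apply \eqref{eq:slack} and \eqref{eq:H}:
\begin{align*}
F_\delta(Y)&\preceq2F_\delta(P)-Q-\eps\,\E_\delta[M^THM]\\
&\preceq Y-c\eps P^2-(Q-C\eps I)-(2c\eta-C\eps p)\Delta\;\preceq\;Y-\kappa Y^2 ,
\end{align*}
where $\kappa=c\eps/9$.

Let $P'=(Y^{-1}+\kappa I)^{-1}$, so that $Y-\kappa Y^2\preceq P'\preceq Y$. By the Cauchy--Schwarz inequality, $|y+b|_{P'}^2\le|y|_Y^2+|b|^2/\kappa$ for all $y$ and $b$. Take $b=B^av$ and average. If $\gamma>\|\E[B^{aT}B^a]\|/\kappa$, then $P'$ satisfies the constraint in \eqref{eq:mgare} and $T_\gamma(P')\preceq Y$. So $P'$ is a supersolution of \eqref{eq:mgare}, and $P^*\preceq2P$. Finally $P^*\succeq F_\delta(P^*)$, which gives $P^*\succeq P_\delta$.

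\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

We first work on the quotient by $\ker Z$, keeping the same symbols. There $Z\succ0$, and $(A,D)$ is still stabilizable. Let $M$, $\bar M$ and $\cL$ belong to $Z$ at $\delta^*$. Put $E_0=\Gamma(Z)-Z\succeq0$ and $Y=ZDD^TZ$. We claim that some symmetric $H$ satisfies
\begin{equation}\label{eq:strict}
E_0+\cL(Y)+\cL(H)-H\succ0 .
\end{equation}
If not, separating this affine family from the positive definite cone gives a nonzero $X\succeq0$ with $\E[MXM^T]=X$ and $\Tr(X(E_0+Y))\le0$. Thus $E_0X=0$ and $D^TZX=0$. Since $\bar MX\bar M^T\preceq X$, the range of $X$ is $\bar M$-invariant and the powers of $\bar M$ are bounded on it. Choose $L$ with $A+DL$ Schur stable. For $x$ in the range of $X$, \eqref{eq:deriv} gives
\[
Zx=\Gamma(Z)x=A^TZ\bar Mx=(A+DL)^TZ\bar Mx .
\]
Iterating gives $Zx=0$, a contradiction.

Let $Z_\eps=Z+\eps H$. By \eqref{eq:deriv}, \eqref{eq:strict} and $E_0\succeq\eps E_0$, for small $\eps$ we have $0\prec Z_\eps\preceq2Z$ and
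\begin{equation}\label{eq:expand}
\Gamma\big(Z_\eps+\eps Z_\eps DD^TZ_\eps\big)\succeq(1+c\eps)Z_\eps .
\end{equation}
Pull these forms back to $\mathbb{R}^S$. By \eqref{eq:p1}, $\Gamma_\delta\succeq(1-C\vs)\Gamma$. Choose $\eps=C_1\vs$ with $C_1$ so large that $(1-C\vs)(1+c\eps)>1$ for small $\vs$.

Suppose that $P$ solves \eqref{eq:mgare}, and let $s'$ be maximal with $P\succeq s'Z_\eps$. Since $P\succeq P_\delta\succeq sZ$, we have $s'\ge s/2$. Also
\[
T_\gamma(P)\succeq T_\gamma(s'Z_\eps)\succeq s'\big(Z_\eps+(s'/\gamma)Z_\eps DD^TZ_\eps\big).
\]
If $\gamma\le s'/\eps$, then \eqref{eq:expand} gives $P\succeq(1-C\vs)(1+c\eps)s'Z_\eps$, contradicting maximality. Hence $\gamma>s/(2C_1\vs)$.

\subsection{Proof of Lemma \ref{lem:disc}}\label{app:disc}

By \eqref{eq:p1}, $P=P_{\delta_0+\eps}$ satisfies $P\succeq Q+(1-C\eps)\Gamma_{\delta_0}(P)$. A constant multiple of $P$ is therefore a supersolution of \eqref{eq:disc} with discount $C\eps$. This proves (i).

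For (ii), we follow the solution of $P=I+t\Gamma_\delta(P)$ along the path
\[
t=(1-\eps)e^s,\qquad\delta=\delta_0+C_2s,\qquad0\le s\le-\log(1-\eps),
\]
with $C_2$ chosen below. The other constants are uniform over a fixed compact neighbourhood of $\delta_0$ in $(0,1)$, in which the path stays for small $\eps$. By \eqref{eq:deriv} and $\rho(t\cL)<1$, the implicit function theorem continues $P$ smoothly as long as it stays bounded.

Put $\Delta=\E_\delta[(M-A)^TP(M-A)]=A^TPA-\Gamma_\delta(P)$. Differentiating in $s$ and using \eqref{eq:p2}, we get
\begin{equation}\label{eq:ode}
\dot P-t\cL(\dot P)\preceq P-cC_2t\Delta .
\end{equation}
Let $H=\sum_{k\ge0}t^k(\bar M^k)^TP\bar M^k$. The series converges because $t\bar M^TP\bar M\prec P$, and $H-t\bar M^TH\bar M=P$.

Pass for a moment to $P$-orthonormal coordinates and put $\bar\Pi=\E_\delta\Pi$. Then $\bar M=(I-\bar\Pi)A$ and $tA^T(I-\bar\Pi)A\preceq I$. The matrix $\sqrt t\,(I-\bar\Pi)^{1/2}A$ is thus a contraction, so $t\bar M\bar M^T\preceq I-\bar\Pi$. Consequently
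\[
\sum_\omega\mu_\omega\Tr(H\Pi_\omega)\le\Tr\big(H-t\bar M^TH\bar M\big)=S .
\]
It follows that
\begin{equation}\label{eq:trace}
|b|_H^2\le C_1|b|_P^2\qquad\text{for all }\omega\text{ and all }b\in\cR_\omega .
\end{equation}
Since a variance is at most the second moment about any point,
\[
\cL(H)\preceq\bar M^TH\bar M+\E_\delta[(M-A)^TH(M-A)]\preceq\bar M^TH\bar M+C_1\Delta .
\]
So $H-t\cL(H)\succeq P-C_1t\Delta$. Take $C_2=C_1/c$. The map $(\mathrm{id}-t\cL)^{-1}$ preserves order, so \eqref{eq:ode} gives $\dot P\preceq H$.

By \eqref{eq:trace}, $|b|_P^2\le e^{C_1s}|b|_{\hat P(\eps)}^2$ for each column $b$ of $\mathcal B$. Let $A_s=A+\mathcal BL$ be Schur stable. From $P\preceq I+A^TPA$ we obtain
\[
|x|_P\le|x|+|Ax|_P\le|A_sx|_P+C\|\hat P(\eps)\|^{1/2}|x| .
\]
Iteration gives $\|P\|\le C\|\hat P(\eps)\|$. The solution therefore exists, with this bound, at the endpoint, where $t=1$ and $\delta\le\delta_0+C\eps$.

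It remains to restore the control cost at the endpoint. Use $u=(B^c)^\dagger(M-A)x$. By Assumption \ref{as:2}, $\E|u|_R^2\le C_3(\E|Mx|^2+|x|^2)$. Let $P'=\lambda P-C_3I$ with $\lambda=\|Q\|+2C_3$. Then $P'\succ0$ and
\[
F_\delta(P')\preceq Q+C_3I+\lambda\cL(P)=Q+C_3I+\lambda(P-I)\preceq P' .
\]
Comparison and monotonicity in $\delta$ prove (ii).

\subsection{Proof of Lemma \ref{lem:normal}}\label{app:normal}

The matrix $\hat P(\eps)\succeq I$ is nonincreasing in $\eps$. It is the unique positive definite solution of a system of rational equations, so it is semialgebraic. We use the standard fact that a semialgebraic function of one variable equals, for small $\eps>0$, a convergent Laurent series in some $\eps^{1/N}$ with finitely many negative powers \cite{BCR}.

For $x\neq0$, define the order $\alpha(x)$ by $|x|^2_{\hat P}\asymp\eps^{-\alpha(x)}$. The sets $\{x:\alpha(x)\le a\}\cup\{0\}$ form a flag of subspaces. Choose a basis $e_i$ adapted to this flag, and put $\alpha_i=\alpha(e_i)$ and $\Lambda=\diag(\alpha_i)$. Every eigenvector of $\Lambda$ with eigenvalue $a$ then has order $a$.

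The positive definite matrix $Y(\eps)=\eps^{\Lambda/2}\hat P\eps^{\Lambda/2}$ has a bounded diagonal. So it converges to some $Y_0\succeq0$, and $\eps\,dY/d\eps\to0$. Monotonicity of $\hat P$ gives $\eps\,dY/d\eps\preceq\frac12(\Lambda Y+Y\Lambda)$, and hence
\[
\Lambda Y_0+Y_0\Lambda\succeq0 .
\]
If $Y_0x=0$, this quadratic form vanishes at $x$. The matrix then annihilates $x$, which means $Y_0\Lambda x=0$. So $\ker Y_0$ is $\Lambda$-invariant. If it were nonzero, it would contain an eigenvector $x$ of $\Lambda$, with eigenvalue $a$, for which $\eps^a|x|_{\hat P}^2\to0$. This contradicts $\alpha(x)=a$. Hence $Y_0\succ0$, which proves the lemma.

\subsection{Proof of Theorem \ref{thm:integer}}\label{app:integer}

We use induction on $S$. Write $P=\hat P(\eps)$ and $t=1-\eps$, and let $M_\omega$ be the minimizing closed loop at $P$. If $P$ is bounded, all orders are zero. Otherwise the limit points of $P/\|P\|$ are critical, as in Section \ref{sec:prelim}. Choose a critical form $Z_0$ of minimal rank, put $V=\ker Z_0$, and let $\pi$ be the quotient map onto $U=\mathbb{R}^S/V$. The case $V=\{0\}$ is allowed and needs no induction hypothesis.

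A \emph{section} is a linear map $\Psi:U\to\mathbb{R}^S$ with $\pi\Psi=I$. Let $\Phi$ be the section whose range is $P$-orthogonal to $V$, and put $P_U=\Phi^TP\Phi$ and $p=\|P_U\|$. Thus $|u|^2_{P_U}=\min\{|x|_P^2:\pi x=u\}$. Decompose
\[
M_\omega\Phi=\Phi\tilde M_\omega+r_\omega,\qquad r_\omega:U\to V .
\]
Then $\tilde M$ is admissible for the quotient, and \eqref{eq:disc} gives
\begin{equation}\label{eq:quot}
P_U=\Phi^T\Phi+t\,\E[r^TPr]+t\,\E[\tilde M^TP_U\tilde M].
\end{equation}

\textit{Step 1: The quotient is irreducible.}
By \eqref{eq:quot}, a multiple of $P_U$ is a supersolution of the discounted equation on $U$. That equation therefore has a solution, which lies above the subsolution $c\eps^{-1}Z_0$. A limit point $Z$ of the normalized solution is critical, and minimality of the rank forces $Z\succ0$. By continuity, $\Gamma^U(Z)=Z$.

Let $K_\omega=(I-\Pi_\omega)A_U$ be the minimizing closed loop at $Z$. In $Z$-orthonormal coordinates, $A_U^T(I-\bar\Pi)A_U=I$. So $A_U$ is invertible and
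\[
A_U^T=A_U^{-1}(I-\bar\Pi)^{-1}.
\]
Let $U'\neq\{0\}$ be invariant under every $K_\omega$. Since $K_0=A_U$, we have $A_UU'=U'$. Hence $U'$ is invariant under every $\Pi_\omega$, and then under $A_U^T$. The orthogonal projector $Z'$ onto $U'$ thus commutes with $A_U$ and with every $\Pi_\omega$. In particular $Z'$ maps each $\pi\cR_\omega$ into itself, so
\[
|u|^2_{\Gamma^U(Z')}\ge\E|KZ'u|^2=|Z'u|^2 .
\]
So $Z'$ is critical, and minimality gives $U'=U$.

Irreducibility has two consequences.
\begin{itemize}
\item[(a)] Every nonzero $X\succeq0$ with $\E[KXK^T]=X$ is positive definite, because its range is invariant.
\item[(b)] Let $\mathcal K(Y)=\E[K^TYK]$. Then $\sum_{k<\dim U}\mathcal K^k(Y)\succeq c\|Y\|I$ for all $Y\succeq0$. Indeed, the products of fewer than $\dim U$ matrices $K_\omega$, applied to any nonzero vector, span $U$, and compactness supplies the constant. The bound persists under small perturbations of $K$.
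\end{itemize}

\textit{Step 2: Estimates on the quotient.}
The map $X\mapsto\E[\tilde MX\tilde M^T]$ preserves the semidefinite cone. By the Perron--Frobenius theorem for cones, it has an eigenvector $\tilde X\succeq0$, with some eigenvalue $\lambda$. Normalize $\Tr(Z\tilde X)=1$. Equations \eqref{eq:pyth} and \eqref{eq:quot} give, respectively,
\begin{align}
\lambda&=1+\E\|(\tilde M-K)\tilde X^{1/2}\|_Z^2,\label{eq:l1}\\
(1-t\lambda)\Tr(P_U\tilde X)&=\Tr\big((\Phi^T\Phi+t\,\E[r^TPr])\tilde X\big)>0.\label{eq:l2}
\end{align}
So $1\le\lambda<1/t$ and $(\tilde M_\omega-K_\omega)\tilde X^{1/2}=O(\sqrt\eps)$. Every limit point $X$ of $\tilde X$ therefore satisfies $\E[KXK^T]=X$. By (a) and compactness, $\tilde X\succeq cI$ for small $\eps$. We conclude that
\begin{equation}\label{eq:est}
\tilde M_\omega=K_\omega+O(\sqrt\eps),\qquad\|r_\omega\|_P^2\le C\eps p,\qquad P_U\succeq cpI .
\end{equation}
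The first bound follows from \eqref{eq:l1}, and the second from \eqref{eq:l2} and $1-t\lambda\le\eps$. For the third, iterate $P_U\succeq t\,\E[\tilde M^TP_U\tilde M]$ and apply (b). Fix one limit point $X$. From now on we use fixed coordinates on $U$ in which $X=I$, so that
\begin{equation}\label{eq:KK}
\E[KK^T]=I .
\end{equation}

\textit{Step 3: Freezing the quotient feedback.}
Since $M_0=A$,
\begin{equation}\label{eq:rec}
(M_\omega-A)\Phi=\Phi(\tilde M_\omega-A_U)+(r_\omega-r_0),
\end{equation}
and the left side maps into $\cR_\omega$. The map $\tilde M_\omega-A_U:U\to\pi\cR_\omega$ converges to the surjection $-\Pi_\omega A_U$, so it has a bounded right inverse. Composing \eqref{eq:rec} with this inverse gives a linear lift $\ell_\omega:\pi\cR_\omega\to\cR_\omega$ with
\begin{equation}\label{eq:lift}
\pi\ell_\omega b=b,\qquad|\ell_\omega b-\Phi b|_P\le C\sqrt{\eps p}\,|b| .
\end{equation}
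The map $K_\omega\pi-\pi M_\omega$ takes values in $\pi\cR_\omega$. We claim that
\begin{equation}\label{eq:small}
|(K_\omega\pi-\pi M_\omega)x|\le C\sqrt{\eps/p}\;|x|_P .
\end{equation}
For $x$ in the range of $\Phi$, this follows from \eqref{eq:est}. For $x\in V$, put $b=\pi M_\omega x\in\pi\cR_\omega$. The vector $M_\omega x$ is $P$-orthogonal to $\cR_\omega$, so
\[
cp|b|^2\le\langle M_\omega x,\Phi b\rangle_P=\langle M_\omega x,\Phi b-\ell_\omega b\rangle_P\le C\sqrt{\eps p}\,|b|\,|x|_P .
\]
The last step uses $t\mu_\omega|M_\omega x|_P^2\le|x|_P^2$. The two subspaces are $P$-orthogonal complements, so \eqref{eq:small} holds for all $x$.

Define $M'_\omega=M_\omega+\ell_\omega(K_\omega\pi-\pi M_\omega)$. This closed loop is admissible, and $\pi M'_\omega=K_\omega\pi$. By \eqref{eq:lift} and \eqref{eq:small}, $|(M'_\omega-M_\omega)x|_P^2\le C\eps|x|_P^2$. Then \eqref{eq:pyth} gives $(1+C\eps)P\succeq I+t\,\E[M'^TPM']$. Dividing, we obtain
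\begin{equation}\label{eq:frozen}
P\succeq\tfrac12I+t'\,\E[M'^TPM'],\qquad t'=1-\eps',\quad\eps\le\eps'\le C\eps .
\end{equation}

The restriction of $M'$ to $V$ is admissible for the subsystem. By \eqref{eq:frozen}, the discounted solution $\hat P^V$ of the subsystem exists for all small discounts, and $\hat P^V(\eps')\preceq2P|_V$. The subsystem has fewer inputs, so $P|_V$ is a subsolution at discount $\eps$, and $P|_V\preceq\hat P^V(\eps)$. Lemma \ref{lem:normal} and the induction hypothesis now give
\begin{equation}\label{eq:V}
P|_V\asymp\hat P^V(\eps)\asymp\Theta(\eps):=\diag(\eps^{-d_i})
\end{equation}
in a fixed basis of $V$, with integers $d_i\ge0$.

\textit{Step 4: A least-squares formula for $p$.}
Let $\mathcal A$ be the set of pairs $(\Psi,\xi)$ such that $\Psi$ is a section, each $\xi_\omega$ maps $U$ into $V$, and $\Psi K_\omega+\xi_\omega-A\Psi$ maps into $\cR_\omega$. This affine space does not depend on $\eps$. Every section occurs in it, since $K_\omega-A_U$ can be lifted to $\cR_\omega$. We claim that
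\begin{equation}\label{eq:ls}
p\asymp\phi(\eps):=\min_{(\Psi,\xi)\in\mathcal A}\Big\{\eps^{-1}\|\Psi\|_I^2+\eps^{-1}\E\|\xi\|_\Theta^2+\eps^{-2}\|\E[\xi K^T]\|_\Theta^2\Big\}.
\end{equation}
By \eqref{eq:V}, we may replace $\Theta$ by $P$ in proving this. By \eqref{eq:KK},
\begin{equation}\label{eq:square}
\E\|\Psi K+\xi\|_P^2=\|\Psi\|_P^2+2\langle\Psi,\E[\xi K^T]\rangle_P+\E\|\xi\|_P^2 .
\end{equation}

For $(\Psi,\xi)\in\mathcal A$, apply \eqref{eq:disc} to the columns of $\Psi$. This gives $\|\Psi\|_P^2\le\|\Psi\|_I^2+t\,\E\|\Psi K+\xi\|_P^2$. By \eqref{eq:square} and Young's inequality,
\[
\tfrac{\eps}{2}\|\Psi\|_P^2\le\|\Psi\|_I^2+\E\|\xi\|_P^2+\tfrac2\eps\|\E[\xi K^T]\|_P^2 .
\]
Since $\|\Psi\|_P^2\ge\Tr P_U$, we obtain $p\le C\phi$.

For the converse, let $\mathcal T(Y)=\E[M'YK^T]$. By \eqref{eq:KK} and $\pi M'=K\pi$, this map takes sections to sections. For any $Y'$ we have $\langle Y',\mathcal T(Y)\rangle_P=\E\langle Y'K,M'Y\rangle_P$. The Cauchy--Schwarz inequality, \eqref{eq:KK} and \eqref{eq:frozen} then give $\|\mathcal T(Y)\|_P\le\|Y\|_P/\sqrt{t'}$. Hence
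\[
\Psi=\eps'\sum_{k\ge0}(t')^k\,\mathcal T^k(\Phi)
\]
is a section, and $\|\Psi\|_P\le2\|\Phi\|_P\le C\sqrt p$. Put $\xi_\omega=M'_\omega\Psi-\Psi K_\omega$, so that $(\Psi,\xi)\in\mathcal A$. From $\Psi=\eps'\Phi+t'\mathcal T(\Psi)$ we get
\[
\E[\xi K^T]=\mathcal T(\Psi)-\Psi=(\eps'/t')(\Psi-\Phi).
\]
So $\|\E[\xi K^T]\|_P\le C\eps\sqrt p$. Apply \eqref{eq:frozen} to the columns of $\Psi$ and use \eqref{eq:square}:
\[
\tfrac12\|\Psi\|_I^2+t'\,\E\|\xi\|_P^2\le\eps'\|\Psi\|_P^2-2t'\langle\Psi,\E[\xi K^T]\rangle_P\le C\eps p .
\]
Thus $\phi\le Cp$, and \eqref{eq:ls} is proved.

\textit{Step 5: Integrality.}
The function $\phi$ is the minimum, over a fixed affine space, of a positive definite quadratic form whose coefficients are polynomials in $1/\eps$. By Cramer's rule it is a rational function of $\eps$. Hence $p\asymp\eps^{-\nu}$ for an integer $\nu$.

Fix $x\ne0$, with order $\alpha(x)$ as in Appendix \ref{app:normal}. Let $V'$ be the subspace consisting of $0$ and the vectors of order less than $\alpha(x)$. If $x\in V+V'$, then $x$ has the order of a vector in $V$, which is some $d_i$ by \eqref{eq:V}. Otherwise $x+V$ has positive distance from $V'$, and Lemma \ref{lem:normal} gives $\min_{v\in V}|x+v|_P^2\asymp\eps^{-\alpha(x)}$. This minimum equals $|\pi x|_{P_U}^2\asymp p$, so $\alpha(x)=\nu$. Every order is therefore $\nu$ or some $d_i$, and so is an integer.

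\textit{Step 6: Bounds.}
Evaluate \eqref{eq:ls} at one fixed element of $\mathcal A$. If $V=\{0\}$, then $\nu=1$. Otherwise $\nu\le\max_id_i+2$, which is at most $2\dim V+1\le2S-1$ by induction.

Suppose that $A$ is diagonalizable and $V\ne\{0\}$. Then $A|_V$ is diagonalizable, so $\max_id_i\le\dim V$. If $\dim U\ge2$, it follows that $\nu\le S$. If $\dim U=1$, then $V$ has an $A$-invariant complement, which gives a section with $A\Psi=\Psi A_U$. Each $K_\omega$ is either $0$ or $A_U$, and in the latter case we may take $\xi_\omega=0$. Then $\E[\xi K^T]=0$, and $\nu\le\max_id_i+1\le S$. This completes the induction.

\end{document}
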